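# Reading the Volatility State from High-Frequency Financial Data: Sharp Recovery Thresholds for the State Heterogeneous GARCH-Itô Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The state heterogeneous GARCH-Itô (SG-Itô) model lets volatility dynamics switch with a daily state, which the researcher must supply. We ask when the state can instead be read from the prices. With $N$ days and $M$ noisy prices per day, we show that all states can be recovered in real time when $\log N$ is below an explicit threshold, and cannot be when it is above. The threshold is of order $M^{1/2}$, $M^{1/4}$ or $M^{1/6}$, according to the signs of three parameter differences. In the two slower phases, errors come from days on which the price stays where the regimes agree. There the sharp constant is an integrated ground state energy of a harmonic or a quartic oscillator, and later data do not improve it. A recursive classifier attains the threshold for every predictable state process. The proofs rest on Feynman–Kac bounds for the Chernoff information between two noisily observed diffusions with price-dependent volatility.

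## 1 Introduction

Volatility responds to shocks differently in different economic states. Discrete-time models treat the state either as observed (Glosten et al., 1993) or as a hidden Markov chain (Hamilton and Susmel, 1994; Gray, 1996). The first approach requires the right state variable. The second requires a law for the state process, and one return per day never reveals the state with certainty.

High-frequency data offer another route. Kim and Wang (2016) embedded GARCH dynamics in an Itô process. Chun and Kim (2021) let its coefficients switch with a daily state, and developed estimation and testing for a given state variable. They closed by asking how the state process should be defined, and proposed studying it with high-frequency data. We take up the basic form of that question: do the prices determine the states, and how many intraday observations does it take?

Sharp recovery thresholds are known for block models and Gaussian mixtures (Abbe et al., 2016; Ndaoud, 2022). For hidden Markov models, Gassiat et al. (2023) relate the clustering risk to the overlap of the emission laws. For diffusions, the closest result is that of Kusano and Uchida (2026). They prove consistent clustering of a fixed number of noiseless paths with constant volatility, and leave state-dependent coefficients open. Large deviations of realized volatility were studied by Djellout et al. (1999) and Kanaya and Otsu (2012). Under noise, exponential bounds permit the simultaneous estimation of about $\exp(cM^{1/2})$ volatilities (Tao et al., 2013). This suggests that recovery should be possible whenever $\log N\ll M^{1/2}$.

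We show that this is true in only one of three open parameter regions. In the other two, the threshold has order $M^{1/4}$ and $M^{1/6}$. The reason is that volatility depends on the price, so the price can move to a place where the regimes look alike and stay there. We find the sharp real-time constant in all three regions. In the two slower ones, the same constant applies to rules that see the whole sample. When the parameters are unknown, a fully data-driven rule recovers all states for every $N$ polynomial in $M$.

Several ingredients are borrowed. The spectral treatment of noise follows Gloter and Jacod (2001) and Reiß (2011). The error bounds for tests go back to Chernoff (1952), and clipped likelihood ratios to Huber (1965). The link between Brownian functionals and ground states is due to Kac (1951), and we localize as in Simon (1983). Our converse flips single labels, as in Abbe et al. (2016). The new step is a pair of bounds, Propositions 1 and 2, that reduce the noisy diffusion experiment to a ground state problem. Their additive errors are only polylogarithmic in $M$, so they resolve exponents far below $M^{1/2}$.

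Section 2 describes the model and its phases. Section 3 treats a single day, and Section 4 the whole state sequence. Section 5 locates published estimates among the phases, and Section 6 concludes. All proofs are in the Appendix.

## 2 SG-Itô model with unobserved states

### 2.1 The model

Let $B$ be a Brownian motion for a filtration $(\mathcal F_t)$. Let $Z_{n,t}$, $t\in[0,1]$, be the log return since the open of day $n$, and let $v_{n-1}$ be the spot variance at that open.

**Definition 1** (Chun and Kim, 2021). Let $s_n\in\{1,2\}$ be $\mathcal F_{n-1}$-measurable. The driftless SG-Itô model is

$$dZ_{n,t}=c_{s_n}(t,Z_{n,t};v_{n-1})^{1/2}\,dB_{n-1+t},\qquad v_n=\omega_{s_n}+\gamma_{s_n}v_{n-1}+\beta_{s_n}Z_{n,1}^2,\tag{2.1}$$

where

$$c_i(t,z;v)=a_i(t;v)+\beta_iz^2,\qquad a_i(t;v)=(1-t)v+t(\omega_i+\gamma_iv).$$

On day $n$ we observe $Z_{n,1}$ and $Y_{n,m}=Z_{n,m/M}+\epsilon_{n,m}$ for $1\le m<M$. Write $\theta=(\omega_i,\gamma_i,\beta_i)_{i=1,2}$, $\underline v_i=\omega_i/(1-\gamma_i)$ and $\underline v=\underline v_1\wedge\underline v_2$.

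**Assumption 1.**

(a) $\omega_i,\beta_i>0$, $0<\gamma_i<1$, and $\Delta_\beta=\beta_2-\beta_1>0$.

(b) $v_0\ge\underline v$ is nonrandom.

(c) The noises of day $n$ are i.i.d. $N(0,\eta^2)$ with $\eta>0$. They are $\mathcal F_n$-measurable and independent of $(B,\mathcal F_{n-1})$.

**Remark 1.** The sign of $\Delta_\beta$ fixes the labels. The states may depend on past prices in any way, and need not be Markov or stationary. Part (b) implies $v_n\ge\underline v$ for all $n$.

### 2.2 Three phases

The gap between the regimes is

$$c_2-c_1=d(v)\,t+\Delta_\beta z^2,\qquad d(v)=\omega_2-\omega_1+(\gamma_2-\gamma_1)v.$$

If $d(v)>0$, the gap is positive after the open. If $d(v)<0$, it vanishes on the curves $z=\pm(|d(v)|t/\Delta_\beta)^{1/2}$. If $d(v)=0$, it has a double zero along $z=0$.

**Assumption 2.** $\gamma_1\ne\gamma_2$ and $\underline v_1\neq\underline v_2$.

Since $d(\underline v)$ has the sign of $\underline v_2-\underline v_1$, there are exactly three cases.

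| Phase | Signs of $\gamma_2-\gamma_1$ and $\underline v_2-\underline v_1$ | $d$ on $[\underline v,\infty)$ |
|---|---|---|
| I | both positive | positive |
| II | both negative | negative |
| III | opposite | changes sign at some $v^*>\underline v$ |

## 3 Classification procedure

### 3.1 Error exponents for a single day

Limits are taken as $M\to\infty$. Put $\lambda=\sqrt M/\eta$. Let $P_{i,v}$ be the law of one day's data in state $i$ with opening variance $v$. The overlap $\mathcal B(P,Q)=\int\min(dP,dQ)$ is the smallest possible sum of the two error probabilities in testing $P$ against $Q$. Define

$$\psi_p(c_1,c_2)=\tfrac12\Big\{\sqrt{pc_1+(1-p)c_2}-p\sqrt{c_1}-(1-p)\sqrt{c_2}\Big\},\qquad 0<p<1.$$

For a function $W(y)\ge0$, the ground state energy of $-\frac12\partial_y^2+W$ is

$$\mathcal E(W)=\inf_{\|f\|_2=1}\int\big(\tfrac12f'^2+Wf^2\big)\,dy.$$

**Theorem 1.** *Let Assumption 1 hold, and let $v_M\ge\underline v$ converge to $v<\infty$. Then $-\log\mathcal B(P_{1,v_M},P_{2,v_M})\sim Kr$, with $r$ and $K$ as follows.*

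*(a) If $d(v)>0$, then $r=\lambda$ and*

$$K=K_1(v)=\max_{0<p<1}\int_0^1\min_z\psi_p\big(c_1(t,z;v),c_2(t,z;v)\big)\,dt.$$

*(b) If $d(v)<0$, then $r=\lambda^{1/2}$ and*

$$K=K_2(v)=\int_0^1\Big(\frac{\Delta_\beta|d(v)|t}{32}\Big)^{1/2}\Big(a_1(t;v)+\frac{\beta_1|d(v)|t}{\Delta_\beta}\Big)^{-1/4}dt.$$

*(c) If $\lambda^{1/3}d(v_M)\to u\in\mathbb R$, then $r=\lambda^{1/3}$ and*

$$K=K_3(v,u)=\int_0^1\mathcal E\Big(\frac{\{ut+\Delta_\beta a_1(t;v)y^2\}^2}{64\,a_1(t;v)^{3/2}}\Big)dt.$$

**Remark 2.** The orders have a simple explanation. Staying within $w$ of a curve has probability about $\exp(-w^{-2})$. Such a path still supplies information of order $\lambda w^2$ near a simple zero of the gap, and $\lambda w^4$ near a double zero. Balancing the two costs gives $\lambda^{1/2}$ and $\lambda^{1/3}$. The operators in (c) are, after scaling, the quartic family of Montgomery (1995). If only $\beta$ switches, as in GJR-type models, then (c) holds with $u=0$ at every $v$.

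The same mechanism operates in general local volatility models.

**Definition 2.** For smooth positive functions $c_1,c_2$ on $[0,1]\times\mathbb R$, let $F_i(t,z)=\int_0^zc_i(t,y)^{-1/2}dy$. The pair is *regular* if $1/c_i$, $c_1/c_2$, $c_2/c_1$, $\partial_z\sqrt{c_i}$, $\partial_t\log c_i$ and $\partial_tF_i$ are bounded. We write $P_i$ for the law of one day's data when $dZ_t=c_i(t,Z_t)^{1/2}dB_t$ and $Z_0=0$.

**Theorem 2.** *Let a regular pair satisfy $c_2-c_1=(z-z(t))^jg(t,z)$. Here $j\ge1$ is an integer, $z(\cdot)$ is $C^1$ with $z(0)=0$, and $g$ is continuous and nowhere zero. Suppose that $|c_2/c_1-1|$ is bounded away from zero for large $|z|$. Then*

$$-\log\mathcal B(P_1,P_2)\sim\lambda^{1/(j+1)}\int_0^1\mathcal E\big(g^2c_1^{\,j-3/2}y^{2j}/64\big)\,dt,$$

*where $g$ and $c_1$ are evaluated at $(t,z(t))$.*

### 3.2 A block spectral classifier

Fix a large integer $L$ and put $h=L/\sqrt M$. Divide the day at grid points $0=t_0<t_1<\cdots$ into blocks of lengths $h_k=t_{k+1}-t_k\in[h,2h]$. Put $m_k=Mh_k$. Let $\Delta Y_k$ be the vector of the $m_k-2$ increments between consecutive observations strictly inside block $k$.

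Take the tridiagonal matrix of size $m_k-2$ with entries $(-1,2,-1)$, and restrict its quadratic form to vectors whose coordinates sum to zero. Let $\mathbf e_{kl}$, $1\le l\le L^2$, be orthonormal eigenvectors for the smallest eigenvalues $\nu_{kl}/M$ of this restriction. Set

$$S_{kl}=\sqrt M\,\mathbf e_{kl}^{\top}\Delta Y_k.$$

Let $\hat z_k$ be the mean of the observations strictly inside block $k-1$, with $\hat z_0=0$. Given inputs $\hat c_1,\hat c_2,\hat\eta$, put $\hat f_{ikl}=\hat c_i(t_k,\hat z_k)+\hat\eta^2\nu_{kl}$ and

$$T=\sum_k\sum_{l\le L^2}\Big[\frac12\log\frac{\hat f_{1kl}}{\hat f_{2kl}}+\frac{S_{kl}^2}{2}\Big(\frac1{\hat f_{1kl}}-\frac1{\hat f_{2kl}}\Big)\Big]_L,\tag{3.1}$$

where $[\,\cdot\,]_L$ clips to $[-L,L]$.

The *recursive classifier* computes $T$ on day $n$ with $\hat c_i=c_i(\cdot\,;\hat v_{n-1})$. It sets $\hat s_n=2$ if $T>0$ and $\hat s_n=1$ otherwise. It then obtains $\hat v_n$ from (2.1), using $\hat s_n$ and $\hat v_{n-1}$. Once the vectors $\mathbf e_{kl}$ are stored, its cost is linear in $NM$.

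## 4 Recovering the state process

Define the scale and the constant of each phase by

$$(r,\kappa)=\begin{cases}\big(\lambda,\ \inf_{v\ge\underline v}K_1(v)\big)&\text{in phase I},\\ \big(\lambda^{1/2},\ \inf_{v\ge\underline v}K_2(v)\big)&\text{in phase II},\\ \big(\lambda^{1/3},\ \inf_{u\in\mathbb R}K_3(v^*,u)\big)&\text{in phase III}.\end{cases}$$

A rule *succeeds* if $\hat s_n=s_n$ for all $n\le N$. It is *real-time* if $\hat s_n$ uses only the data of days $1,\dots,n$.

**Assumption 3.**

(a) $\rho_i=\gamma_i+\beta_i\int_0^1e^{\beta_i(1-t)}(1-t+\gamma_it)\,dt<1$ for $i=1,2$.

(b) $(s_n)$ is a Markov chain with fixed positive transition probabilities, independent of $B$ and the noise.

**Remark 3.** Part (a) is the condition $\gamma_{ii}^h+\beta_{ii}^h<1$ of Chun and Kim (2021). Since $E[Z_{n,1}^2\mid\mathcal F_{n-1}]=\int_0^1e^{\beta_i(1-t)}a_i(t;v_{n-1})dt$ in state $i$, it gives $\sup_nEv_n<\infty$. Part (b) is used only for the converse.

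**Theorem 3.** *Let Assumptions 1 and 2 hold, let $\theta,\eta,v_0$ be known, and fix $\delta\in(0,1)$. Then $0<\kappa<\infty$, and the following hold.*

*(a) If $\log N\le(1-\delta)\kappa r$ and $L$ is large enough, the recursive classifier succeeds with probability tending to one, uniformly over all state processes.*

*(b) Under Assumption 3, if $\log N\ge(1+\delta)\kappa r$, the success probability of every real-time rule tends to zero.*

*(c) In phases II and III, (b) holds for all rules. In phase I it holds for all rules once $\log N\ge Cr$, for a constant $C$.*

Thus the necessary and sufficient number of intraday prices has order $(\log N)^2$, $(\log N)^4$ and $(\log N)^6$ in phases I, II and III. The converse allows the rule to know the transition matrix, while the classifier uses no model for the states. Knowing the law of the chain therefore does not move the threshold.

**Theorem 4.** *Let Assumptions 1, 2 and 3(a) hold, with $\theta,\eta,v_0$ unknown. Suppose that the first day by which both states have occurred twice is $O_p(1)$. For $L$ large enough, the following hold.*

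*(a) A rule based only on the prices succeeds with probability tending to one whenever $\log N\le M^{1/25}$.*

*(b) Suppose also that, for some $\tau>0$, an estimator based on the prices and true states of the first $n$ days estimates $\theta$ with error $O_p(n^{-\tau})$, uniformly in $M$. Then a rule based only on the prices succeeds with probability tending to one whenever $\log N\le(1-\delta)\kappa r$.*

**Remark 4.** Part (a) covers the regime $N^2/M\to0$ of Chun and Kim (2021). With probability tending to one, their estimator is unchanged when the true states are replaced by the recovered ones, so its limit law is unchanged too. An estimator that uses only daily returns and states does not involve $M$, and is a natural choice in (b). The theorem needs $\beta_1\ne\beta_2$, so it does not justify using recovered states under the null hypothesis of homogeneity.

## 5 Illustration

The table uses the seven S&P 500 fits in Table 2 of Chun and Kim (2021), relabeled so that $\Delta_\beta>0$.

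| State variable | $\Delta_\beta$ | $\gamma_2-\gamma_1$ | $\underline v_2-\underline v_1$ | Phase |
|---|---|---|---|---|
| Previous-day return | 0.006 | 0.143 | 0.21 | I |
| Overnight return | 0.088 | 0.059 | 0.10 | I |
| Hang Seng return | 0.019 | −0.134 | −0.18 | II |
| Pre-holiday | 0.013 | −0.274 | −0.10 | II |
| Post-holiday | 0.006 | −0.041 | −0.06 | II |
| Trading volume | 0.017 | 0.065 | 0.05 | I |
| Illiquidity | 0.047 | −0.146 | 0.01 | III |

All three phases occur among the point estimates. Several differences are within their standard errors, so the table does not establish the phase of any market.

## 6 Conclusions

In the SG-Itô model, noisy intraday prices determine the whole state sequence up to a sharp threshold. Its order depends on whether the two variance functions stay apart, cross or touch. Our results are asymptotic, and assume Gaussian noise on a regular grid. We have not determined the phase I constant for rules that use later data, or the thresholds when $\beta_1=\beta_2$ or Assumption 2 fails.

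## A Appendix

### A.1 Preliminaries

Positive constants $b,C$ do not depend on $M$ or $L$, while $C_L$ may depend on $L$. All bounds are for large $M$ and are uniform for $p$ in compact subsets of $(0,1)$.

In the SG-Itô model, $F_i=\beta_i^{-1/2}\operatorname{arsinh}(z\sqrt{\beta_i/a_i})$ and $|\partial_ta_i|/a_i\le C$. So the pair is regular, with bounds uniform in $v\ge\underline v$.

For a regular pair, let $G_i(t,\cdot)$ be the inverse of $F_i(t,\cdot)$. Then $\partial_xG_i=\sqrt{c_i}$, $|\partial_tG_i|\le C\sqrt{c_i}$, and $\log c_j(t,G_i(t,x))$ is Lipschitz in $(t,x)$. Under $P_i$, the process $U_t=F_i(t,Z_t)$ is a Brownian motion with the bounded drift $\partial_tF_i-\frac12\partial_z\sqrt{c_i}$. Let $Q_i$ be the law obtained by removing this drift. Girsanov's theorem and Hölder's inequality give, for each $\delta\in(0,1)$ and all events $E$,

$$P_i(E)\le C\,Q_i(E)^{1-\delta},\qquad Q_i(E)\le C\,P_i(E)^{1-\delta}.\tag{A.1}$$

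For laws of the data, let $H_p(P,Q)=\int dP^{1-p}dQ^p$. An additional argument $A$ in $H_p$ or $\mathcal B$ restricts the integral to $\{Z_1\in A\}$. Splitting this event according to the sign of $dP_2-dP_1$ and using (A.1) gives

$$\mathcal B(Q_1,Q_2;A)\le C\,\mathcal B(P_1,P_2;A)^{1-\delta}.\tag{A.2}$$

For Gaussian laws, $H_p(N(0,f_1),N(0,f_2))=e^{-\chi_p(f_1,f_2)}$, where

$$\chi_p(f_1,f_2)=\tfrac12\{\log(pf_1+(1-p)f_2)-p\log f_1-(1-p)\log f_2\}.$$

This is a smooth function of $\log(f_2/f_1)$ whose only zero is a nondegenerate one at the origin. When this logarithm is bounded, $\chi_p\asymp(f_2/f_1-1)^2$, and $\sqrt{\chi_p}$ is Lipschitz in the logarithm. Also, $\chi_p(c_1+x^2,c_2+x^2)$ decreases in $x\ge0$.

The identity $\int_0^\infty\log\frac{c+x^2}{c'+x^2}dx=\pi(\sqrt c-\sqrt{c'})$ shows that

$$\psi_p(c_1,c_2)=\frac1\pi\int_0^\infty\chi_p(c_1+x^2,c_2+x^2)\,dx.$$

Let $\psi_p^L$ be the same integral over $[L^{-1/2},L^{1/2}]$. For large $L$,

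$$\psi_p\ge\psi_p^L\ge b\,(c_2/c_1-1)^2\sqrt{c_1\wedge L},\qquad\psi_p^L\le C_L.\tag{A.3}$$

Moreover, $\psi_p^L/\psi_p\to1$ as $L\to\infty$, uniformly over bounded $c_1\neq c_2$. We write $\psi_p(t,z)$ for $\psi_p(c_1(t,z),c_2(t,z))$. We often use the implication

$$|\sqrt x-\sqrt y|\le\varepsilon\quad\Longrightarrow\quad x\ge(1-\delta)y-\varepsilon^2/\delta.\tag{A.4}$$

Finally, if $\{W<K\}$ has Lebesgue measure at most $CK^{-1/2}$, then

$$\mathcal E(W)\ge bK.\tag{A.5}$$

Indeed, $\|f\|_\infty^2\le\|f'\|_2$ when $\|f\|_2=1$. So either $\|f'\|_2\ge\sqrt K/(2C)$, or half the mass of $f^2$ lies in $\{W\ge K\}$.

### A.2 Upper bound on the error

Put

$$I_p^L=\min_{i=1,2}\int_0^1\mathcal E\big(\lambda\psi_p^L(t,G_i(t,\cdot))\big)\,dt.$$

**Proposition 1.** *Consider a regular pair and nonrandom inputs with $|\log(\hat c_i/c_i)|\le\zeta$ and $|\log(\hat\eta/\eta)|\le\zeta$, where $\zeta\le1$. For $\delta\in(0,1)$ and all large $L$, each of $Q_1(T>0)$, $Q_2(T\le0)$ and $H_p(Q_1,Q_2)$ is at most*

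$$\exp\{-(1-\delta)I_p^L+C_L(\log M+\zeta^2\sqrt M)\}.$$

*The constants depend on the pair only through the bounds in Definition 2.*

*Proof.* We work under $Q_1$, so $U$ is a Brownian motion. In this proof $\mathcal F_t$ is generated by $U$ and the noises up to time $t$. Let $\mathcal G_k$ be generated by $\mathcal F_{t_k}$ and the values of $U$ at all block endpoints, past and future. Let $T_k$ be the contribution of block $k$ to $T$. Put

$$f_{ikl}=c_i(t_k,Z_{t_k})+\eta^2\nu_{kl},\qquad\Psi_k=\sum_l\chi_p(f_{1kl},f_{2kl}),$$

and define $\hat\Psi_k$ in the same way from $\hat f$. The variables $|T_k|,\Psi_k,\hat\Psi_k$ are at most $C_L$.

*Step 1: freezing the variance.* The signal part of $S_{kl}$ is $\int\phi_{kl}\,dZ$, where the $\phi_{kl}$ are orthonormal step functions on block $k$ with integral zero. Define $S^0_{kl}$ by replacing $dZ$ with $c_1(t_k,Z_{t_k})^{1/2}dU$. Because $\int\phi_{kl}=0$, the $S_{kl}^0$ are independent $N(0,f_{1kl})$ given $\mathcal G_k$.

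Let

$$R_k=E\Big[\sum_l(S_{kl}-S_{kl}^0)^2\,\Big|\,\mathcal G_k\Big]\Big/c_1(t_k,Z_{t_k}).$$

By the Markov property, $R_k$ is $\mathcal F_{t_{k+1}}$-measurable. We have $dZ=\sqrt{c_1}\,(dU+O(1)dt)$, and $\log c_1$ is Lipschitz in $(t,U)$. Itô's isometry therefore gives $E[R_k\mid\mathcal F_{t_k}]\le C_Lh$.

Let $o_k$ be the oscillation of $U$ on block $k$, and $\bar\epsilon_k$ the mean noise inside it. With $\xi_{-1}=0$, put

$$\xi_k=1\wedge(R_k+o_k^2+\bar\epsilon_k^2+h^2),\qquad\varepsilon_k^2=\xi_{k-1}+(1\wedge R_k)+\zeta^2.$$

Then $\varepsilon_k$ is $\mathcal G_k$-measurable and $E[\xi_k\mid\mathcal F_{t_k}]\le C_Lh$. There are at most $1/h$ blocks, and $e^{q\xi_k}\le1+e^q\xi_k$. Hence, for each fixed $q>0$,

$$\log E\exp\Big\{q\sum_k(\xi_k+\varepsilon_k^2)\Big\}\le C_{L,q}(1+\zeta^2\sqrt M).\tag{A.6}$$

*Step 2: one block.* We claim that

$$E[e^{pT_k}\mid\mathcal G_k]\le\exp\{-(1-\delta)\Psi_k+C_L\varepsilon_k^2\}.\tag{A.7}$$

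Since $T_k$ and $\Psi_k$ are bounded, we may assume that $\varepsilon_k$ is below a small constant. Then $|\hat z_k-Z_{t_k}|\le C\varepsilon_kc_1(t_k,Z_{t_k})^{1/2}$, so $|\log(\hat f_{ikl}/f_{ikl})|\le C\varepsilon_k$.

Let $\tilde T_k$ be computed from $\tilde S_{kl}=S_{kl}^0(\hat f_{1kl}/f_{1kl})^{1/2}$ in place of $S_{kl}$. Its terms are conditionally independent. Each is $[\ell]_L$ for an exact Gaussian log likelihood ratio $\ell$, so that, given $\mathcal G_k$,

$$Ee^{p[\ell]_L}\le Ee^{p\ell}+\Pr(\ell<-L)\le e^{-\chi_p}+E\ell^2/L^2\le e^{-(1-C/L^2)\chi_p}.$$

Thus $E[e^{p\tilde T_k}\mid\mathcal G_k]\le\exp\{-(1-C/L^2)\hat\Psi_k\}$.

The conditional $L^2$ norm of $(S_{kl}-\tilde S_{kl})/\hat f_{1kl}^{1/2}$ is at most $C\varepsilon_k$, and $|1-\hat f_{1kl}/\hat f_{2kl}|\le C\hat\Psi_k^{1/2}$. Clipping is 1-Lipschitz, so

$$E\big[|e^{pT_k}-e^{p\tilde T_k}|\,\big|\,\mathcal G_k\big]\le C_L\hat\Psi_k^{1/2}\varepsilon_k.$$

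As $\hat\Psi_k\le C_L$, the logarithm of the left side of (A.7) is at most $-(1-C/L^2)\hat\Psi_k+C_L\hat\Psi_k^{1/2}\varepsilon_k$. Also $|\hat\Psi_k^{1/2}-\Psi_k^{1/2}|\le C_L\varepsilon_k$. Young's inequality and (A.4) now give (A.7) for large $L$.

*Step 3: all blocks.* Eigenvalue interlacing gives $\nu_{kl}\le M\pi^2(l+1)^2/(m_k-1)^2$. Comparing the sum over $l$ with an integral yields

$$\Psi_k\ge(1-1/m_k)\,\lambda h_k\,\psi_p^L(t_k,Z_{t_k})$$

for large $L$. Put $V(t,x)=\lambda\psi_p^L(t,G_1(t,x))$. The function $\sqrt{V/\lambda}$ is bounded and Lipschitz, with constants $C_L$. By (A.4),

$$\sum_k\Psi_k\ge(1-\delta)\int_0^1V(t,U_t)\,dt-C_L\sum_k\xi_k.$$

Every $\Psi_k$ is $\mathcal G_0$-measurable, and $T_k$ is $\mathcal G_{k+1}$-measurable. Iterating (A.7) gives

$$E\exp\Big\{pT-C_L\sum_k\varepsilon_k^2\Big\}\le E\exp\Big\{-(1-\delta)\sum_k\Psi_k\Big\}.$$

Two applications of Hölder's inequality with (A.6) remove the error terms:

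$$\log Ee^{(1-\delta)pT}\le(1-\delta)^3\log Ee^{-\int_0^1V(t,U_t)dt}+C_L(1+\zeta^2\sqrt M).\tag{A.8}$$

*Step 4: the Feynman–Kac bound.* Let $u(t,\cdot)$ be the density of Brownian motion killed at rate $V$ from time $1/\lambda$ onward. It solves $\partial_tu=\frac12u''-Vu$, so

$$\partial_t\|u\|_2^2\le-2\mathcal E(V(t,\cdot))\|u\|_2^2,\qquad\|u(1/\lambda,\cdot)\|_2\le\lambda^{1/4}.$$

Apply Cauchy–Schwarz on $[-\lambda,\lambda]$ and the Gaussian tail bound outside. Since $V\le C_L\lambda$, we get

$$Ee^{-\int_0^1V(t,U_t)dt}\le C_L\lambda\exp\Big\{-\int_0^1\mathcal E(V(t,\cdot))\,dt\Big\}.$$

Insert this in (A.8). The same argument bounds $E_{Q_2}e^{-(1-\delta)(1-p)T}$. Markov's inequality then bounds the two error probabilities, and Hölder's inequality gives

$$H_p(Q_1,Q_2)\le\big(E_{Q_1}e^{(1-\delta)pT}\big)^{1-p}\big(E_{Q_2}e^{-(1-\delta)(1-p)T}\big)^p.$$

Replacing $\delta$ by $\delta/3$ completes the proof. ∎

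### A.3 Lower bound on the error

**Proposition 2.** *Consider regular pairs with common bounds in Definition 2, and with common $C^3$ bounds on compact sets. Let $\mathbb T$ be equivalent to Wiener measure, with $dU=\alpha_tdt+dB$ under $\mathbb T$, and put $Z_t=G_1(t,U_t)$. Fix $b_0,C_0>0$. Suppose that the following hold together with $\mathbb T$-probability at least $b_0$.*

*(i) $\sup|U|\le C_0$, and the oscillation of $U$ on every interval of length $\tau\in[M^{-1/2},M^{-1/3}]$ is at most $\sqrt\tau\log M$.*

*(ii) $Z_1\in A$ and $\int_0^1\{\frac12\alpha_t^2+\lambda\psi_p(t,Z_t)\}dt\le\mathcal K$, where $\mathcal K$ is nonrandom.*

*(iii) Either $\alpha\equiv0$ or $\sup_t|c_2-c_1|(t,Z_t)\le1/\log M$.*

*Then, for every $\delta>0$,*

$$\log H_p(Q_1,Q_2;A)\ge-(1+\delta)\mathcal K-C\log^4M,$$

*where $C$ does not depend on $\mathcal K$, $A$ or $\alpha$.*

*Proof.* Use the blocks of Section 3.2, and reveal all the values $Z_{t_k}$. By Jensen's inequality, this can only decrease $H_p(\cdot\,;A)$. Given these values, the blocks are independent under both laws.

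Let $\ell_k$ be the ratio of the $Q_2$ and $Q_1$ transition densities from $Z_{t_k}$ to $Z_{t_{k+1}}$. Let $H_{p,k}$ be $H_p$ for the two conditional laws of the observations inside block $k$. Then

$$H_p(Q_1,Q_2;A)\ge E_{\mathbb T}\Big[\mathbf 1_{\{Z_1\in A\}}\,e^{-\int\alpha\,dB-\frac12\int\alpha^2dt}\prod_k\ell_k^{\,p}H_{p,k}\Big].\tag{A.9}$$

We bound the integrand on the event (i)–(iii). Write $\Delta_k=(c_2-c_1)(t_k,Z_{t_k})$. On compact sets, $\sqrt{\psi_p}$ is Lipschitz and $\psi_p\asymp(c_2-c_1)^2$. Since $\lambda h=L/\eta$, (i) and (A.4) give

$$\sum_k\lambda h_k\psi_p(t_k,Z_{t_k})\le(1+\delta)\lambda\int_0^1\psi_p(t,Z_t)\,dt+C_L\log^2M,\tag{A.10}$$

$$\sum_k(\Delta_k^2+h)\le\mathcal S:=C\mathcal K/L+C_L\log^2M.\tag{A.11}$$

*Step 1: the interior observations.* Under $Q_i$ and given the endpoints, $F_i(t,Z_t)$ is a Brownian bridge on the block. Expand $G_i$, whose derivatives $\partial_tG_i$ and $\partial_x^2G_i$ grow at most exponentially. This writes $Z$ as the sum of three terms: the linear interpolation of its endpoints, a centered Brownian bridge of variance rate $c_i(t_k,Z_{t_k})$, and a remainder with $L^2$ norm at most $Ch\log^2M$.

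Drop the remainder. By convexity, the relative entropy between the resulting law of the noisy observations and the true one is at most

$$Cm_kh^2\log^4M/\eta^2\le C_Lh\log^4M.$$

The same bound holds for the squared Hellinger distance.

The two approximating laws are Gaussian with a common mean, and the discrete sine basis diagonalizes both covariances. Their $H_p$ is $e^{-\bar\Psi_k}$, where

$$\bar\Psi_k=\sum_{l<m_k}\chi_p(c_1+x_l^2,c_2+x_l^2),\qquad x_l=2\eta\sqrt M\sin\frac{\pi l}{2m_k},$$

and $c_i=c_i(t_k,Z_{t_k})$. For $l\le bm_k$ with $b$ small, $x_l\ge\pi l/\{(1+\delta/2)\lambda h_k\}$. The other terms sum to $O(\Delta_k^2m_k/M^2)$. Hence

$$\bar\Psi_k\le(1+\delta)\lambda h_k\psi_p(t_k,Z_{t_k})\le C_L.$$

To return to the true laws, write

$$1-H_p(P,Q)=\int\varphi(\sqrt{dP},\sqrt{dQ})^2,\qquad\varphi(x,y)^2=(1-p)x^2+py^2-x^{2-2p}y^{2p}.$$

The function $\varphi\ge0$ is continuous, homogeneous of degree one, positive off the diagonal, and Lipschitz near $(1,1)$. Therefore, for every $\delta'>0$,

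$$\varphi(w')\le(1+\delta')\varphi(w)+C_{\delta'}|w-w'|,\qquad w,w'\in[0,\infty)^2.$$

To see this, scale to $|w|=1$. If $|w-w'|$ is not small, use linear growth. Otherwise, use the Lipschitz property near the diagonal and uniform continuity away from it.

Square this inequality and integrate, with $\delta'$ small in terms of $L$ and $\delta$. Since $\bar\Psi_k\le C_L$, we obtain

$$-\log H_{p,k}\le(1+\delta)\bar\Psi_k+C_Lh\log^4M.\tag{A.12}$$

*Step 2: the endpoints.* Put $\Phi(t,x)=F_2(t,G_1(t,x))$, so that $\partial_x\Phi=(c_1/c_2)^{1/2}$. With $g_k=(U_{t_{k+1}}-U_{t_k})/\sqrt{h_k}$,

$$\log\ell_k=\frac{g_k^2}2-\frac{\{\Phi(t_{k+1},U_{t_{k+1}})-\Phi(t_k,U_{t_k})\}^2}{2h_k}+\log\partial_x\Phi(t_{k+1},U_{t_{k+1}}).$$

Since $|g_k|\le\log M$, Taylor's formula gives $\log\ell_k=\Pi_k(g_k)+O(\Delta_k^2+h\log^4M)$, where

$$\Pi_k(g)=\frac{\Delta_k}{2c_2(t_k,Z_{t_k})}(g^2-1)+\sqrt{h_k}\,(\iota_kg+\iota_k'g^3).$$

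Here $\iota_k,\iota_k'$ are bounded functions of $(t_k,U_{t_k})$.

Write $g_k=w_k+\mu_k$, where $w_k=(B_{t_{k+1}}-B_{t_k})/\sqrt{h_k}$. Then $\sum\mu_k^2\le\int\alpha^2dt\le2\mathcal K$. The $\Pi_k(w_k)$ are martingale differences with conditional variances at most $C(\Delta_k^2+h)$.

Stop before any of the bounds $|U|\le C_0$, (A.11) or $\int\alpha^2\le2\mathcal K$ is violated. By the Chebyshev, Markov and Gaussian tail inequalities, on a part of the event (i)–(iii) of probability at least $b_0/2$,

$$\Big|\sum\Pi_k(w_k)\Big|\le C\sqrt{\mathcal S},\qquad\sum\Delta_k^2w_k^2\le C\mathcal S,\qquad\Big|\int\alpha\,dB\Big|\le C\sqrt{\mathcal K},$$

and $\max|w_k|\le\log M$. On this part,

$$|\Pi_k(g_k)-\Pi_k(w_k)|\le C|\Delta_k|(|w_k\mu_k|+\mu_k^2)+C\sqrt h\,|\mu_k|\log^2M.$$

Cauchy–Schwarz and (iii) now give

$$\Big|\sum_k\log\ell_k\Big|\le C\mathcal K/\sqrt L+C_L\log^4M.$$

Insert this bound, (A.10) and (A.12) in (A.9). Choosing $L$ large and decreasing $\delta$ completes the proof. ∎

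### A.4 Ground state asymptotics

**Lemma 1.** *Let $M^b\le r\le\lambda^{1/2}$, and let $V_M(t,x)\ge0$ be continuous. Let $x_M(t)$ be uniformly bounded Lipschitz curves with $x_M(0)=0$, $|\dot x_M|\le C\sqrt r$ and $\int\dot x_M^2dt=o(r)$. Suppose that*

$$W_M(t,y)=r^{-1}V_M(t,x_M(t)+y/\sqrt r)$$

*converges locally uniformly on $(0,1]\times\mathbb R$ to a function $W$ that is continuous on $[0,1]\times\mathbb R$. Suppose also that $W_M\le C(1+|y|)^C$ for $|y|\le\sqrt r$. Put $K=\int_0^1\mathcal E(W(t,\cdot))dt$.*

*(a) Call $x_M(t)$ a well. If $V_M$ is even in $x$ and $\liminf x_M(t)>0$, call $-x_M(t)$ a well too. Suppose that, for each $t>0$, the infimum of $V_M(t,x)/r$ over points at distance at least $R/\sqrt r$ from the wells tends to infinity as $M\to\infty$ and then $R\to\infty$. Then, for every $D>0$,*

$$\liminf r^{-1}\int_0^1\mathcal E(V_M(t,\cdot)\wedge D\lambda)\,dt\ge K.$$

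*(b) Let $\delta>0$ and $|x_M^*-x_M(1)|\le C/\sqrt r$. There is a law $\mathbb T$ as in Proposition 2 under which, with probability tending to one, (i) holds and*

$$|U_1-x_M^*|\le M^{-2},\qquad\sup_tV_M(t,U_t)\le r\log^CM,\qquad\int_0^1\big\{\tfrac12\alpha_t^2+V_M(t,U_t)\big\}dt\le(K+\delta)r.$$

*Proof.* (a) Fix $t>0$. Take smooth cutoffs with $\sum J_j^2=1$ and $|J_j'|\le C\sqrt r/R$. Each well has one cutoff, equal to one within $R/\sqrt r$ of it and zero beyond $2R/\sqrt r$. One further cutoff covers the rest of the line.

The energy of a normalized $f$ is the sum of the energies of the $J_jf$, minus $\frac12\int\sum J_j'^2f^2\le Cr/R^2$. For large $R$, each $J_jf$ has energy at least $r\{\mathcal E(W(t,\cdot))-o(1)\}\|J_jf\|_2^2$. The truncation does not matter because $\lambda/r\to\infty$. Let $R\to\infty$ and apply Fatou's lemma in $t$.

(b) The infimum defining $\mathcal E(W(t,\cdot))$ may be taken over a fixed countable family of smooth positive normalized functions, each proportional to $e^{-|y|}$ in both tails. The energy of each member is continuous in $t$. By monotone convergence, there are finitely many intervals partitioning $[0,1]$, and a choice $f_t$ that is constant on each, with

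$$K':=\int_0^1\!\!\int\big(\tfrac12f_t'^2+W(t,y)f_t^2\big)\,dy\,dt\le K+\delta/2.$$

Put $y_t=\sqrt r\,(U_t-x_M(t))$. Up to time $1-1/r$, use the drift

$$\alpha_t=\dot x_M(t)+\sqrt r\,(f_t'/f_t)(y_t).$$

On each interval, and on the time scale $rt$, the process $y$ is an ergodic diffusion with invariant density $f_t^2$. Its drift is bounded and equals $-\operatorname{sign}y$ for large $|y|$. The Lyapunov function $\cosh y$ gives $\sup_tEe^{|y_t|}\le C$, and hence $\sup_t|y_t|=O_p(\log M)$. By the ergodic theorem and uniform integrability, $r^{-1}\int(\frac12\alpha^2+V_M)dt$ over this period tends to $K'$ in probability.

On $[1-1/r,1-M^{-6}]$ use the Brownian bridge drift $(x_M^*-U_t)/(1-t)$, and afterwards no drift. On $[1-1/r,1]$ we then have $\sup|y_t|=O_p(1)$, $\int V_Mdt=O_p(1)$ and $\int\alpha^2dt=O_p(\log M)$. Also $U_1-x_M^*=O_p(M^{-3})$.

Condition (i) follows from the moduli of continuity of Brownian motion and the bridge. Indeed, a drift of size $C\sqrt r$ moves the path by at most $C\sqrt\tau$ in time $\tau\le M^{-1/3}$. ∎

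### A.5 Proofs of Theorems 1 and 2

By (A.3) and the convergence $\psi_q^L/\psi_q\to1$,

$$\psi_q^L(t,z)\ge(1-\delta)\{\psi_q(t,z)\wedge D\}\quad\text{for all }t,z\text{ and large }L.\tag{A.13}$$

In Theorem 2 this holds for some $D>0$. In the SG-Itô model it holds for every $D$, uniformly over bounded $v$, because $c_1\to\infty$ and $c_2/c_1\to\beta_2/\beta_1\neq1$ as $|z|\to\infty$.

In each case we find a differentiable function $\Lambda$ on $(0,1)$, with maximum $K$ at a point $p$, such that

$$\liminf_M I_q^L/r\ge(1-\delta)\Lambda(q)\ \text{ for large }L,\qquad\log H_p(Q_1,Q_2;A)\ge-(K+o(1))r.\tag{A.14}$$

In Theorem 1(b), and in Theorem 1(c) with $u<0$, we take $A=A(v_M)$, where

$$A(v)=\{z:|d(v)+\Delta_\beta z^2|\le1/M\}.$$

Otherwise $A=\mathbb R$.

*Theorem 1(a).* Take $\Lambda(q)=\int_0^1\min_z\psi_q(t,z)dt$, evaluated at $v$. We first show that the minimizing $z^2$ is unique. Let $f(x)=2\psi_q(1,x)$ for $x>1$, and put $\bar q=1-q$, $y=\sqrt x$ and $R=(q+\bar qy^2)^{1/2}<y$. Then

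$$f'^2+ff''=\frac{\bar q}{4R^3y^3}\big\{\bar qRy(y-R)^2-f\cdot(\bar qy^3-R^3)\big\}.$$

This is positive, because $\bar qy^3-R^3<\bar qy^2(y-R)$ and $0<yf=R(y-R)-q(y-1)$. So $f^2$ is strictly convex.

Since $\psi_q^2$ is homogeneous of degree one, $\psi_q^2(a_1+\beta_1z^2,a_2+\beta_2z^2)$ is either strictly convex or linear and increasing in $z^2$. It also tends to infinity. Hence the minimizer $z_q(t)\ge0$ is unique and continuous in $(q,t)$, with $z_q(0)=0$. By the envelope theorem, $\Lambda$ is differentiable. It tends to zero at both ends of $(0,1)$, so it has an interior maximizer $p$.

The first bound in (A.14) follows from (A.13) and $\mathcal E(V)\ge\inf V$. For the second, apply Proposition 2 with $\alpha=0$. Brownian motion stays in any fixed tube around $F_1(t,z_p(t))$ with positive probability, and in a narrow tube $\lambda\int\psi_p\,dt\le(K+\delta)\lambda$.

*The remaining cases.* Apply Lemma 1 to $V_M(t,x)=\lambda\psi_q(t,G_i(t,x))$ and $x_M(t)=F_i(t,z_M(t))$, with $z_M$ as in the table below. As $c_1,c_2\to c$,

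$$\psi_q(c_1,c_2)\sim q(1-q)(c_2-c_1)^2/(16c^{3/2}).$$

Together with $\partial_xG_i=\sqrt{c_i}$, this shows that the limit potential is $4q(1-q)W$ for both values of $i$, where $W$ is as follows.

| Case | $z_M(t)$ | $W(t,y)$ |
|---|---|---|
| Theorem 1(b) | $(-d(v_M)/\Delta_\beta)^{1/2}\min(\sqrt t,\,t\sqrt r)$ | $-\Delta_\beta d(v)\,t\,y^2/(16\sqrt{\bar c})$ |
| Theorem 1(c) | $0$ | $(ut+\Delta_\beta a_1y^2)^2/(64a_1^{3/2})$ |
| Theorem 2 | $z(t)$ | $g^2c_1^{\,j-3/2}y^{2j}/64$ |

Here $\bar c=a_1-\beta_1d(v)t/\Delta_\beta$ is the common variance on the crossing curve. In the first row, $z_M$ equals that curve for $t\ge1/r$ and is always within $C/\sqrt r$ of it, and $\int\dot x_M^2dt=O(\log r)$.

The polynomial bound on $W_M$ follows from $\psi_q\le C(c_2-c_1)^2$ on compact sets. The growth away from the wells follows from (A.3). Since $\mathcal E(ky^2)=\sqrt{k/2}$, the integral $\int\mathcal E(W)dt$ is the stated constant in the first row, as it plainly is in the others.

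We have $\mathcal E(\vartheta W)\ge\vartheta\mathcal E(W)$ for $0<\vartheta\le1$. So Lemma 1(a) and (A.13) give the first bound in (A.14), with $\Lambda(q)=4q(1-q)K$. Lemma 1(b) and Proposition 2 give the second, with $p=1/2$. Condition (iii) holds because $(c_2-c_1)^2\le CV_M/\lambda$ along the path. When $A=A(v_M)$, take

$$x_M^*=F_1\big(1,(-d(v_M)/\Delta_\beta)^{1/2}\big),$$

and otherwise take $x_M^*=x_M(1)$.

*Conclusion.* Proposition 1, (A.1) and (A.14) give $\log\mathcal B(P_1,P_2)\le-(K-o(1))r$. For the reverse bound, split the integral according to whether $|\log(dQ_2/dQ_1)|\le\delta r$. For small $\varepsilon>0$,

$$H_p(Q_1,Q_2;A)\le e^{\delta r}\mathcal B(Q_1,Q_2;A)+e^{-\varepsilon\delta r}\{H_{p+\varepsilon}(Q_1,Q_2)+H_{p-\varepsilon}(Q_1,Q_2)\}.$$

Since $\Lambda'(p)=0$, we can choose $\varepsilon$ with $\Lambda(p\pm\varepsilon)>K-\varepsilon\delta/2$. By Proposition 1 and (A.14), the last term is then negligible compared with the left side. Using (A.2) and letting $\delta\to0$, we obtain

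$$\log\mathcal B(P_1,P_2;A)\ge-(K+o(1))r.\tag{A.15}$$

This proves both theorems. ∎

### A.6 Proof of Theorem 3

**Lemma 2.** *Under Assumptions 1 and 2, $0<\kappa<\infty$. For $\delta\in(0,1)$ and large $L$,*

$$P_{1,v}(T>0)+P_{2,v}(T\le0)\le e^{-(1-\delta)\kappa r}$$

*for large $M$, uniformly over $v\ge\underline v$ and inputs with $\zeta\le M^{-1/5}$.*

*Proof.* At $z=G_i(t,x)$,

$$\frac{c_2-c_1}{c_i}=\frac{d(v)t}{a_i}\{1-\tanh^2(\sqrt{\beta_i}x)\}+\frac{\Delta_\beta}{\beta_i}\tanh^2(\sqrt{\beta_i}x).$$

Let $t\in[1/2,1]$ and $\bar d=|d(v)|/v\le C$. If $d(v)>0$, this ratio is at least $b\bar d$. If $d(v)<0$, it vanishes at points $\pm x_t$ with $x_t\asymp\bar d^{1/2}$, and its absolute value is at least $b\bar d^{1/2}\min(1,||x|-x_t|)$. By (A.3) and (A.5),

$$I^L_{1/2}\ge\begin{cases}b\lambda\bar d^{\,2}\sqrt{v\wedge L},&d(v)>0,\\ b\,(\lambda\bar d\sqrt{v\wedge L})^{1/2},&d(v)<0\text{ and }\lambda\bar d\ge1.\end{cases}\tag{A.16}$$

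The same pointwise bound gives $K_1(v)\ge b\bar d^{\,2}\sqrt v$, so $\kappa>0$ in phase I. In phase II this follows from the formula for $K_2$. In phase III it follows from (A.5), because the measure of $\{W<1\}$ is bounded uniformly in $u$. Finiteness is clear.

Since $\gamma_1\ne\gamma_2$, we have $\bar d\ge b$ for large $v$. By (A.16), there is $\bar v$ such that $I_{1/2}^L\ge\kappa r$ whenever $v\ge\bar v$ and $L\ge\bar v$.

Now take a convergent sequence $v_M\le\bar v$. In phase III, pass to a subsequence along which $\lambda^{1/3}d(v_M)$ has a finite or infinite limit. If the limit is infinite, (A.16) gives $I_{1/2}^L/r\to\infty$. In all other cases, (A.14) gives $\liminf I_p^L/r\ge(1-\delta)\kappa$.

The required size of $L$ does not depend on the sequence. Indeed, (A.13) is uniform over $v\le\bar v$, and the maximizers $p$ stay in a compact subset of $(0,1)$ because $\psi_q\le Cq(1-q)\psi_{1/2}$. Finally, $\zeta^2\sqrt M\le M^{1/10}=o(r)$. Apply Proposition 1 and (A.1), and decrease $\delta$. ∎

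**Lemma 3.** *If $v,v'\ge\underline v$ and $\tau=|v-v'|\le1/M$, then $\|P_{i,v}-P_{i,v'}\|_{TV}\le C\sqrt\tau$.*

*Proof.* The drift of $U$ is

$$-\tfrac12\Big(\sqrt{\beta_i}+\frac{\partial_ta_i}{a_i\sqrt{\beta_i}}\Big)\tanh(\sqrt{\beta_i}\,U).$$

It is bounded, and changes by at most $C\tau$ between $v$ and $v'$. By Girsanov's theorem and Pinsker's inequality, at a cost $C\sqrt\tau$ we may use the same $U$ in both models and remove its drift on $[1-\tau,1]$. Condition on $U$ up to time $1-\tau$.

The two price paths differ by at most $C\tau$ in $L^2$. The noisy observations therefore contribute at most $C\sqrt M\tau\le C\sqrt\tau$ on average.

After applying the map $F_i(1,\cdot\,;v)$, the two closing prices become $U_1$ and $\Phi(U_1)$. Here $\Phi(x)=\beta_i^{-1/2}\operatorname{arsinh}(\varrho\sinh\sqrt{\beta_i}x)$ with $|\varrho-1|\le C\tau$, so $|\Phi(x)-x|+|\Phi'(x)-1|\le C\tau$. Since $U_1$ is conditionally Gaussian with variance $\tau$, this contributes at most $C\sqrt\tau$. ∎

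*Proof of Theorem 3(a).* Until the first error, $\hat v_n=v_n$. By Lemma 2, the probability of any error is at most $Ne^{-(1-\delta/2)\kappa r}\to0$.

*Proof of Theorem 3(b).* The functions $K_1$ and $K_2$ are continuous. The function $K_3(v^*,\cdot)$ is upper semicontinuous, and nondecreasing on $[0,\infty)$. So the infima defining $\kappa$ may be restricted to $v>\underline v$ and to $u<0$. By (A.15), there are intervals $\mathcal I_M$ of length $1/M$, converging to a point $v^\circ>\underline v$, such that

$$\inf_{v\in\mathcal I_M}\mathcal B(P_{1,v},P_{2,v};A)\ge e^{-(1+\delta/2)\kappa r}.\tag{A.17}$$

Here $A=\mathbb R$ in phase I, and $A=A(v)$ otherwise.

Let $\mathcal H_n$ be generated by the states and data of days $1,\dots,n$. Let $\pi_0$ be the smallest transition probability.

*Claim.* Let $0\le n_2\le C\log M$. Let the events $E_n\in\mathcal H_{n+n_2}$ satisfy $\Pr(E_n\mid\mathcal H_{n-1})\ge q_M$ on $\{v_{n-1}\in\mathcal I_M\}$. If $Nq_M/M^3\to\infty$, then the number of days $2\le n\le N-n_2$ on which $v_{n-1}\in\mathcal I_M$ and $E_n$ occurs tends to infinity in probability.

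To prove the claim, fix $\bar v$, and let $i$ be the state with $\underline v_i=\underline v$. In this state,

$$v_n-\underline v=\gamma_i(v_{n-1}-\underline v)+\beta_iZ_{n,1}^2.$$

From any $v\le\bar v$, a fixed number of such days with small returns brings the variance below $(\underline v+v^\circ)/2$, with probability at least $b$. One more such day lands in $\mathcal I_M$ with probability at least $b/M$ under $Q_i$, and hence at least $b/M^2$ by (A.1). Let $n_1$ be the total number of days used.

Divide the days after the first into groups of length $n_1+1+n_2$. Since $\sup Ev_n<\infty$, at least half the groups start with $v\le\bar v$, except with probability $C/\bar v$. In each such group, the conditional probability of an occurrence is at least $bq_M/M^2$. The sum of these probabilities tends to infinity.

The exponential of $(1-e^{-1})$ times the sum of the conditional probabilities, minus the number of groups with an occurrence, is a supermartingale. So that number tends to infinity, except with probability $C/\bar v+o(1)$. Letting $\bar v\to\infty$ proves the claim.

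For a real-time rule, take $n_2=0$ and $E_n=\{\hat s_n\ne s_n\}$. Then $\Pr(E_n\mid\mathcal H_{n-1})\ge\pi_0\mathcal B(P_{1,v_{n-1}},P_{2,v_{n-1}})$. The claim and (A.17) prove (b).

*Proof of Theorem 3(c).* Flipping day $n$ means changing $s_n$ while keeping the other states and all the data. Let $v_k'$ be the variances computed from the flipped sequence. We construct events $E_n$ on which the flip does not decrease the likelihood of days $n,\dots,n+n_2$, and on which

$$|v'_{n+n_2}-v_{n+n_2}|\le1/M.\tag{A.18}$$

In phases II and III, take $n_2=0$. Let $E_n$ be the event that $Z_{n,1}\in A(v_{n-1})$ and the data of day $n$ are at least as likely under the other state. Then (A.18) holds. By (A.17), the claim applies with $q_M=\pi_0e^{-(1+\delta/2)\kappa r}$.

In phase I, let $E_n$ require the likelihood inequality, together with $s_{n+1}=\dots=s_{n+n_2}=1$ and $|Z_{k,1}|\le1$ for $n\le k\le n+n_2$. On these days both variance sequences are bounded, and $|v'_{n+j}-v_{n+j}|\le C\gamma_1^j$. Thus (A.18) holds with $n_2=\lceil C\log M\rceil$.

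On day $n+j$, apply Proposition 2 to the true and flipped variance functions, with $p=1/2$, $\alpha=0$, $A=[-1,1]$ and $\mathcal K=C\lambda\gamma_1^{2j}$. The inequalities $\frac12H_{1/2}^2\le\mathcal B\le H_{1/2}$ hold also after restriction to $A$. With (A.2), they show that the restricted $H_{1/2}$ of the actual laws on that day is at least

$$\exp(-C\lambda\gamma_1^{2j}-C\log^4M).$$

Integrating backward over the $n_2+1$ days multiplies these bounds. The restricted $H_{1/2}$ of the joint laws, and hence their restricted overlap, is therefore at least $e^{-C\lambda}$. The claim applies with $q_M=\pi_0^{n_2+1}e^{-C\lambda}$, provided $\log N$ exceeds a large multiple of $\lambda$.

In every phase, fix $J$ and consider the first $J$ occurrences. After day $n+n_2$, the difference $|v_k'-v_k|$ contracts by at least the factor $\gamma_1\vee\gamma_2$ each day, whatever the data. Condition on all the states and on the data up to day $n+n_2$. By Lemma 3, the true and flipped laws of all later data are within $CM^{-1/2}$ in total variation. Their likelihood ratio is therefore at least $1/2$ with probability $1-O(M^{-1/2})$.

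A flip multiplies the prior probability by at least $\pi_0^2$. So, with probability tending to one, $J$ other sequences each have at least $\pi_0^2/2$ times the posterior probability of the true sequence. The true sequence then has posterior probability at most $2/(J\pi_0^2)$. Hence every rule succeeds with probability at most $2/(J\pi_0^2)+o(1)$. Let $J\to\infty$. ∎

### A.7 Proof of Theorem 4

*Step 1: pilot estimates.* From the first day, compute

$$\hat\eta^2=(2M)^{-1}\sum_m(Y_{1,m+1}-Y_{1,m})^2=\eta^2+O_p(M^{-1/2}).$$

On each day, regress $S_{k1}^2-\hat\eta^2\nu_{k1}$ on $(1-t_k,\,t_k,\,\hat z_k^2)$ by least squares.

First fix a day $n$ and a nonrandom sequence of states. All moments of $Z$ are finite, and $\hat z_k-Z_{t_k}=O(\sqrt h)$ in every $L^q$. Given the past at $t_k$, the mean of $S_{k1}^2-\eta^2\nu_{k1}$ is $c_{s_n}(t_k,Z_{t_k})(1+O(h))$. The regressors are predictable, so the centered responses contribute a martingale of size $O_p(\sqrt h)$ to the averaged normal equations.

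The averaged Gram matrix is asymptotically bounded below by a positive multiple of the $L^2[0,1]$ Gram matrix of $(1-t,t,Z_t^2)$. This matrix is nonsingular almost surely, because $Z^2$ has positive quadratic variation. The regression therefore estimates

$$(v_{n-1},\ \omega_{s_n}+\gamma_{s_n}v_{n-1},\ \beta_{s_n})$$

with error $O_p(M^{-1/4})$. Opening variances on different days are almost surely distinct, since daily returns have no atoms. There are finitely many state sequences over a fixed horizon, so these facts extend to random states.

Stop at the first day $n_0$ by which there are two pairs of days whose estimates of $\beta$ differ by at most $M^{-1/8}$ within each pair, and by more between the pairs. With probability tending to one, $n_0$ is the first day by which both states have occurred twice.

Label the pairs by the order of their estimates of $\beta$. Obtain $(\hat\omega_i,\hat\gamma_i)$ from the two linear equations supplied by pair $i$. Classify the days up to $n_0$ by the nearest $\hat\beta_i$. These labels are correct with probability tending to one, and $\hat\theta$ and $\hat v_0$ have errors $O_p(M^{-1/4})$. After day $n_0$, run the recursive classifier with these estimates.

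*Step 2: propagation of the estimation error.* Let $\check v_n$ follow (2.1) with the estimated parameters and the true states. Suppose that the relative errors of the estimates are at most $\zeta_0=o(1)$. By Remark 3, $\max_{n\le N}v_n\le NM$ with probability tending to one.

Expand both recursions into sums of positive terms. A term of lag $k$ has relative error $O((k+1)\zeta_0)$ as long as $k\zeta_0\le1$. The terms of lag above $k_0$ contribute at most $C\bar\gamma^{k_0}NM$ to either sum, for a fixed $\bar\gamma<1$. Take $k_0=C\log(NM)$. Provided $\zeta_0\log(NM)\to0$, we get

$$\max_{n\le N}|\log(\check v_n/v_n)|\le C\zeta_0\log(NM)+C/M.\tag{A.19}$$

For (a), take $\zeta_0=M^{-1/4}\log M$. Then (A.19) is $o(M^{-1/5})$. After day $n_0$, the inputs built from $\check v_{n-1}$ are $\mathcal F_{n-1}$-measurable, and they equal the actual inputs until the first error. Apply Lemma 2 conditionally on each day on which these inputs are $M^{-1/5}$-accurate. A union bound proves (a).

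For (b), we may assume $\tau\le1$. Use (a) to recover the first $n^*=\lceil M^{2/\tau}\rceil$ states, and apply the given estimator to the recovered labels. Its error is $O_p(M^{-2})$. Recompute the variances with the new estimate and continue.

For $n\ge n^*$, the initial value has lag above $k_0=O(\sqrt M)$. So (A.19) holds on these days with $\zeta_0=1/M$, and its right side is $O(M^{-1/2})$. Lemma 2 bounds the probability of any later error by $Ne^{-(1-\delta/2)\kappa r}+o(1)\to0$. ∎
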